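# Universal Confidence Sets for Stochastic Programs via the Hellinger Distance to Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimization problems whose objective and constraint functions are expectations, to be estimated from an i.i.d. sample. The integrands are assumed to satisfy a Vapnik–Chervonenkis condition, which holds e.g. for semialgebraic functions. We derive confidence sets which cover the whole solution set for all sample sizes simultaneously and require no growth function, constraint qualification or moment bound. They rest on the Hellinger distance to the nearest measure under which a given point is optimal. For convex problems, bounded mixed-integer convex problems and integrands of finite rank the sets are nearly the smallest possible under each distribution: with high probability they lie in a level set of this distance, and any region that confines a procedure valid for all distributions must contain a level set, too. At a fixed, sufficiently high confidence the two levels differ by a factor $O(\sqrt{\log n})$, which cannot be removed in general. In an example with a joint chance constraint the known rate $n^{-1/4}$ improves to $(\log n/n)^{1/3}$, with optimal exponent.

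**Keywords:** stochastic programming, universal confidence sets, convergence rate, Hellinger distance, chance constraints

**MSC2020:** 90C15, 90C31, 62F25, 62G15

## 1 Introduction

If the distribution in a stochastic program is known only through a sample, the solution set is uncertain, and one would like to enclose it with a prescribed probability at the given sample size. Pflug [21] obtained such sets for unique solutions from uniform concentration inequalities and a growth condition. Vogel [25] extended the method to estimated constraints and to solution sets with more than one element. Her main results, Theorems 9 and 10, provide inner and outer approximations of the solution set. The convergence rate is composed of the uniform errors, a growth function, and a function $\nu$ which describes how the constraint set meets the optimal level set of the objective. She identifies the condition on $\nu$ as probably the most critical one in applications. Moreover, this composition need not give the right rate: if the two sets touch tangentially, uniform errors of order $n^{-1/2}$ result in a radius of order $n^{-1/4}$.

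In [26] covering sets are obtained by relaxation, without knowledge of the true problem but still from uniform concentration inequalities. Oliveira and Thompson [19] prove localized inner approximations for convex problems with heavy-tailed Lipschitz moduli under metric regularity or Slater's condition. Takatsu and Kuchibhotla [24] use sample splitting to construct sets which adapt to unknown curvature; their guarantee concerns each solution separately. Duchi and Ruan [11] establish asymptotic local optimality for smooth problems.

Another line of work lets the distribution vary in a divergence ball around the empirical measure, following Owen [20]. Asymptotic results of this kind are available for optimal values [15], [10] and, with the Hellinger distance, for moment restrictions [14]. Finite-sample bounds for moment restrictions can be found in [4] and [18]. The Hellinger distance also yields the classical two-point benchmark for statistical accuracy [9]. Whether this benchmark can be attained under each single distribution is a delicate question even for location parameters, see [7].

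We will combine the two lines. The *distance to optimality* of a point $x$ is the Hellinger distance from the true distribution to the measures under which $x$ is optimal. We show that it is estimated by inserting the empirical measure, with an additive error of order $\sqrt{\log n/n}$, uniformly in $x$ and in the distribution. This holds although the empirical measure is typically singular to the true one. We need a Vapnik–Chervonenkis (VC) condition on the integrands, and the set of competitors of $x$ has to be of *finite order*, a notion introduced below.

Finite sets always have finite order. Hence, under the VC condition alone, we obtain confidence sets for the whole solution set which use none of the auxiliary functions of [25]. The set of all competitors has finite order for convex and bounded mixed-integer convex problems, also in the presence of individual chance constraints, and for integrands of finite rank. No constraint qualification is required. For these classes the confidence sets attain the two-point benchmark under each distribution, up to a logarithmic factor in the Hellinger level. The assertion concerns the sets themselves and not only their radii.

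The results have limits. Unlike [25], we treat only expectations and i.i.d. samples. Where the rate in [25] is already optimal, our bound loses a logarithmic factor. Without finite order of the set of all competitors we do not obtain a general optimality theorem, and we show that the benchmark can then be out of reach for every method. Algorithms are not discussed.

Three examples illustrate the results. They deal with a joint chance constraint, an estimated equality constraint, and heavy tails.

Chapter 2 introduces the model and the distance to optimality. Chapter 3 is devoted to the approximation of this distance, and Chapter 4 to sets of finite order. In Chapter 5 we derive the confidence sets and the lower bounds. The examples follow in Chapter 6.

## 2 Universal confidence sets

Let $E$ and $\Xi$ be complete separable metric spaces, $X\subset E$ a nonempty closed set, and $F_0,\dots,F_m:E\times\Xi\to\mathbb R$ Borel functions. We write $Q\varphi=\int\varphi\,dQ$ and $QF_j(x)=\int F_j(x,z)\,Q(dz)$. A finite nonnegative measure $Q$ on $\Xi$ is called *admissible* if all functions $F_j(x,\cdot)$, $x\in E$, are $Q$-integrable. It defines the problem

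$$(\mathrm P_Q)\qquad \min\{QF_0(x):\ x\in X,\ QF_j(x)\le0,\ j=1,\dots,m\}$$

with constraint set $\Gamma(Q)$ and solution set $\Psi(Q)$. These sets do not change if $Q$ is multiplied by a positive number.

The observations $Z_1,Z_2,\dots$ are defined on a complete probability space. They are independent with a common admissible distribution $P$, and $P_n$ is the empirical measure of the first $n$ of them. We put $f_0=PF_0$, $g_0^j=PF_j$, $\Gamma_0=\Gamma(P)$ and $\Psi_0=\Psi(P)$. For $\varepsilon>0$ we look for random sets $\Psi_{n,\varepsilon}$ and small deterministic sets $S_{n,\varepsilon}$ such that, on an event of probability at least $1-e^{-\varepsilon^2}$,

$$\Psi_0\subset\Psi_{n,\varepsilon}\subset S_{n,\varepsilon}\qquad\text{for all } n. \tag{1}$$

In the terminology of [25] the first inclusion is an outer approximation. The second one is an inner approximation if $S_{n,\varepsilon}$ is a neighborhood of $\Psi_0$. The sets $S_{n,\varepsilon}$ may depend on $P$, but the construction of $\Psi_{n,\varepsilon}$ must not.

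Let $H(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ denote the squared Hellinger distance of two finite measures. The Cauchy–Schwarz and triangle inequalities give, with $H=H(Q,P)$,

$$|Q\varphi-P\varphi|\le H\big(\sqrt{Q\varphi^2}+\sqrt{P\varphi^2}\big), \tag{2}$$

$$|Q\varphi-P\varphi|\le H\big(2\sqrt{P\varphi^2}+H\big)\qquad\text{if }|\varphi|\le1. \tag{3}$$

For a *comparison set* $Y\subset X$ we define

$$\Psi(Q,Y):=\{x\in\Gamma(Q):\ QF_0(x)\le QF_0(y)\ \ \forall y\in Y\cap\Gamma(Q)\},$$

so that $\Psi(Q)=\Psi(Q,X)\subset\Psi(Q,Y)$. For $x\in X$ and a probability measure $\mu$ let

$$\Delta(x,Y,\mu):=\inf\{H(Q,\mu):\ Q\text{ admissible},\ x\in\Psi(Q,Y)\}.$$

The choice $Q=0$ shows that $\Delta\le1$. We call $\Delta_0(x):=\Delta(x,X,P)$ the *distance to optimality*. It vanishes on $\Psi_0$. If $\Psi_0\ne\emptyset$, the radius of its level sets is

$$R(r):=\sup\{\operatorname{dist}(x,\Psi_0):\ x\in X,\ \Delta_0(x)\le r\}.$$

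Let $\mathcal F=\{F_j(y,\cdot):y\in E,\ 0\le j\le m\}$. By $\mathcal S_p$ we denote the set of linear combinations of at most $p$ elements of $\mathcal F$, and by $\bar{\mathcal S}_p$ the set of real-valued pointwise limits of sequences in $\mathcal S_p$. We will use the following condition.

**(VC)** For each $p\in\mathbb N$ the class of sets $\{(z,\tau):\varphi(z)>\tau\}$, $\varphi\in\mathcal S_p$, has VC dimension at most $V_p<\infty$.

This is a condition on the known integrands only. It holds if they are semialgebraic or, more generally, definable in an o-minimal structure [16]. If $E\subset\mathbb R^d$, $\Xi$ is Euclidean, and each $F_j$ can be evaluated with $t$ arithmetic operations and comparisons, then [12] yields $V_p=O(p^2d(t+m))$.

Finally we need a notion which expresses that optimality can be certified by short combinations of integrands.

**Definition.** A set $Y\subset X$ has *order* $p$ if for each admissible $Q\ne0$, each $x\in\Psi(Q,Y)$ and each $\eta>0$ there are $k\in\mathbb N$, $v\in\mathbb R^k$ and functions $\varphi_u\in\bar{\mathcal S}_p$, $u\in\mathbb R^k$, with the following properties.

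**(O1)** The map $u\mapsto\varphi_u(z)$ is sublinear for each $z$, and each $\varphi_u$ is integrable for all admissible measures.

**(O2)** $\langle u,v\rangle\le Q\varphi_u$ for all $u$.

**(O3)** If $Q'$ is admissible and $\langle u,v\rangle\le Q'\varphi_u$ for all $u$, then $x\in\Psi(Q'+\eta Q,Y)$.

The summand $\eta Q$ will allow us to do without constraint qualifications.

## 3 Approximation of the distance to optimality

We start with a deterministic assertion. It uses the functions

$$g_l(s):=\frac1{2l+1}\cdot\frac{\min\{s,1\}}{1+1/l-\min\{s,1\}},\qquad l\in\mathbb N,$$

which are continuous and non-decreasing with $|g_l|<1/2$. They arise from the dual form of the Hellinger distance, cf. [14]. Bounded transforms and VC arguments are also the basis of Hellinger bounds in density estimation [3], [6].

**Theorem 1 (Stability of the Distance to Optimality)** *Let $\mu_1,\mu_2$ be admissible probability measures, $p\in\mathbb N$ and $\delta>0$. Assume that the following condition is satisfied:*

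*(CM) For all $\varphi\in\mathcal S_p$ and $l\le\lceil1/\delta\rceil$ the function $g=g_l\circ\varphi$ fulfills*
$$|\mu_1g-\mu_2g|\le\mu_1g^2+\mu_2g^2+\delta^2.$$

*Then for all $x\in X$ and all $Y$ of order $p$ we have*
$$|\Delta(x,Y,\mu_1)-\Delta(x,Y,\mu_2)|\le3\delta.$$

**Proof.** By bounded convergence (CM) extends to $\bar{\mathcal S}_p$. By symmetry it suffices to show $\Delta(x,Y,\mu_2)\le\Delta(x,Y,\mu_1)+3\delta$, and we may assume $\Delta(x,Y,\mu_1)<1$. Take an admissible $Q$ with $x\in\Psi(Q,Y)$ and $r:=H(Q,\mu_1)<1$. Then $Q\ne0$. Fix $\eta>0$ and choose $v$ and $\varphi_u$ according to the definition of the order.

Firstly, we derive two scalar inequalities. Let

$$l=\max\{1,\lceil r/\delta\rceil\},\qquad\sigma=1+\frac1l,\qquad\theta=\frac{\sigma-1}{\sigma(\sigma+1)}.$$

For $t\le1$ put $G=G(t)=\sigma t/(\sigma-t)$ and $b=b(t)=\sigma/(\sigma-t)\in(0,l+1]$. Then $g_l(s)=\theta G(\min\{s,1\})$. Because of $b-1=G/\sigma$ and $b^2t-\sigma(b-1)^2=G$ we have

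$$b^2t-(b-1)^2=G+\frac{\sigma-1}{\sigma^2}G^2\ge G+\theta G^2. \tag{4}$$

Maximization over $a\in\mathbb R$ and the bound $(\sigma-t)/(\sigma^2-t)\ge1/(\sigma+1)$ yield

$$a^2t-\sigma^2(a-1)^2\le\frac{\sigma^2t}{\sigma^2-t}=G-\frac{(\sigma-1)(\sigma-t)}{\sigma(\sigma^2-t)}G^2\le G-\theta G^2. \tag{5}$$

Secondly, we construct a measure $Q'=\rho\mu_2+cQ$, where $(\rho,c)$ belongs to the convex, weak\* compact set

$$K=\{(\rho,c)\in L^\infty(\mu_2)\times L^\infty(Q):\ 0\le\rho\le(l+1)^2,\ 0\le c\le1\}.$$

Consider

$$\Lambda(\rho,c;u)=\mu_2(\sqrt\rho-1)^2+Qc+\langle u,v\rangle-\mu_2(\rho\varphi_u)-Q(c\varphi_u).$$

The first summand is convex and $L^2$-continuous on $K$, hence weak\* lower semicontinuous. The others are affine and weak\* continuous. By (O1), $\Lambda$ is finite and concave, hence continuous, in $u$. The minimax theorem [23] therefore gives $\min_K\sup_u\Lambda=\sup_u\min_K\Lambda$.

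For fixed $u$ choose $t=\min\{\varphi_u,1\}$, $\rho=b(t)^2$ and $c=1_{\{\varphi_u>1\}}$. Then $c+\varphi_u-c\varphi_u=t$ and $\rho\varphi_u\ge\rho t$. Thus (O2) and (4) imply

$$\Lambda\le Qt-\mu_2(G+\theta G^2).$$

Write $Q=a^2\mu_1+Q_s$ with $a\ge0$ and $Q_s\perp\mu_1$, so that $r^2=\mu_1(a-1)^2+Q_s(\Xi)$. From $t\le1$ and (5) we obtain $Qt\le\sigma^2r^2+\mu_1(G-\theta G^2)$. Condition (CM), divided by $\theta$, now shows

$$\min_K\Lambda\le\sigma^2r^2+\delta^2/\theta.$$

Here $\sigma r\le r+\delta$ and $1/\theta=2l+3+1/l\le2r/\delta+6$. The right-hand side is therefore at most $r^2+4r\delta+7\delta^2\le(r+3\delta)^2$.

Consequently there is one pair $(\rho,c)\in K$ with $\Lambda(\rho,c;u)\le(r+3\delta)^2$ for all $u$. The corresponding measure $Q'$ is admissible. Positive homogeneity in $u$ forces $\langle u,v\rangle\le Q'\varphi_u$ for all $u$, hence $x\in\Psi(Q'+\eta Q,Y)$ by (O3). The inequality $(\sqrt{\rho+s}-1)^2\le(\sqrt\rho-1)^2+s$, $s\ge0$, and the choice $u=0$ give

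$$H(Q',\mu_2)^2\le\mu_2(\sqrt\rho-1)^2+Qc\le(r+3\delta)^2.$$

Since $H(Q'+\eta Q,Q')^2\le\eta Q(\Xi)$, we arrive at $\Delta(x,Y,\mu_2)\le r+3\delta+\sqrt{\eta Q(\Xi)}$. It remains to let $\eta\to0$ and to take the infimum over $Q$. □

For empirical measures (CM) follows from (VC). We abbreviate

$$L_{n,p}:=(2V_p+3)\log(2n)+2\log(2p)+4,\qquad\kappa_{n,p,\varepsilon}:=3\sqrt{\frac{\varepsilon^2+L_{n,p}}n}.$$

**Theorem 2 (Uniform Approximation of the Distance to Optimality)** *Assume that (VC) is satisfied. Then for each $\varepsilon>0$ there is an event $\Omega_\varepsilon$ of probability at least $1-e^{-\varepsilon^2}$ on which*
$$|\Delta(x,Y,P_n)-\Delta(x,Y,P)|\le\kappa_{n,p,\varepsilon}$$
*holds for all $n,p\in\mathbb N$, all $x\in X$ and all $Y$ of order $p$.*

**Proof.** We use symmetrization with a quadratic offset, cf. [17]. Fix $n,p,l$, let $\mathcal G=\{g_l\circ\varphi:\varphi\in\mathcal S_p\}$, and put

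$$W=n\sup_{g\in\mathcal G}\,(Pg-P_ng-Pg^2-P_ng^2).$$

The class has a Borel parametrization over a Polish space, so the suprema in this proof are universally measurable. Let $Z_i'$ be an independent copy of the sample and $\xi_i$ independent random signs. Jensen's inequality and exchangeability yield

$$\mathbb Ee^W\le\mathbb E\sup_{g\in\mathcal G}\exp\sum_{i=1}^n\Big[\xi_i\big(g(Z_i')-g(Z_i)\big)-g(Z_i')^2-g(Z_i)^2\Big].$$

Condition on the $2n$ points. For a single $g$ the expectation over the signs is at most 1, because $\cosh(s-s')\le\exp(s^2+s'^2)$.

Now compare the values of $g$ at the $2n$ points with the thresholds $-1/2+i/n$, $0\le i<n$. An inequality $g_l(\varphi(z))>\tau$ is either independent of $\varphi$ or equivalent to $\varphi(z)>\tau'$, where $\tau'$ depends only on $\tau$ and $l$. By Sauer's lemma there are at most $(2n^2+1)^{V_p}\le(2n)^{2V_p}$ patterns. Two functions with the same pattern differ by at most $1/n$ at each of the points, and so do their squares. Their sums in the exponent thus differ by at most 4. Hence $\mathbb Ee^W\le e^4(2n)^{2V_p}$ and

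$$\mathbb P\{W>\varepsilon^2+L_{n,p}\}\le e^{-\varepsilon^2}(2n)^{-3}(2p)^{-2}.$$

The same bound holds for $-\mathcal G$. The sum over both signs, $l\le n$, and all $n$ and $p$ is less than $e^{-\varepsilon^2}$. For $\delta=\kappa_{n,p,\varepsilon}/3$ we have $\lceil1/\delta\rceil\le n$. Outside the exceptional events (CM) is therefore satisfied for $P$ and $P_n$, and Theorem 1 applies. □

## 4 Comparison sets of finite order

The following lemma replaces the Kuhn–Tucker conditions. Its proof is a facial reduction in the spirit of [5]. By a *tangent* of a convex function $h$ at $x$ we mean an affine minorant which agrees with $h$ at $x$.

We will use a standard optimality condition ([22], Theorem 27.4, together with the formula for the subdifferential of a maximum). Suppose that $x$ minimizes the maximum $h$ of finitely many convex functions $h_j:\mathbb R^d\to\mathbb R$ over a convex set $C$. Then there are a nonempty set $I$ of indices with $h_j(x)=h(x)$, tangents $\ell_j$ of $h_j$ at $x$, and weights $\lambda_j>0$ with sum 1 such that

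$$\sum_{j\in I}\lambda_j\ell_j\ge h(x)\quad\text{on }C. \tag{6}$$

**Lemma 1** *Let $C\subset\mathbb R^d$ and $h_0,\dots,h_m:\mathbb R^d\to\mathbb R$ be convex, and let $x$ minimize $h_0$ over $\{y\in C:h_j(y)\le0,\ j\ge1\}$. Then there are tangents $\ell_j$ of $h_j$ at $x$ such that for each $\eta>0$ the system*
$$\ell_0(y)+\eta h_0(y)<(1+\eta)h_0(x),\qquad\ell_j(y)+\eta h_j(y)\le0,\quad j\ge1, \tag{7}$$
*has no solution $y\in C$.*

**Proof.** We may assume $h_0(x)=0$. Let $J_1=\{j\ge0:h_j(x)=0\}$. Given $J_i\subset J_1$ with $0\in J_i$, put

$$C_i=\{y\in C:h_j(y)\le0,\ j\in J_1\setminus J_i\}.$$

Then $x$ minimizes $\max_{j\in J_i}h_j$ over $C_i$. Indeed, if this maximum were negative at some $y\in C_i$, the points $x+\tau(y-x)$ would be feasible and better than $x$ for small $\tau>0$.

By (6) there are a nonempty $I_i\subset J_i$, positive weights and tangents with $\sum_{j\in I_i}\lambda_j\ell_j\ge0$ on $C_i$. If $0\in I_i$ we stop. Otherwise we continue with $J_{i+1}=J_i\setminus I_i$. The procedure terminates, and the sets $I_i$ are disjoint. For the remaining indices we choose arbitrary tangents.

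Assume that $y\in C=C_1$ solves (7). Because of $\ell_j\le h_j$ we have $\ell_0(y)<0$ and $\ell_j(y)\le0$ for all $j$. If $y\in C_i$, it follows that $\ell_j(y)=0$ for all $j\in I_i$. Then $0\notin I_i$, and (7) gives $h_j(y)\le0$ for $j\in I_i$, i.e. $y\in C_{i+1}$. Thus the procedure could never stop, a contradiction. □

**Theorem 3 (Sufficient Conditions for Finite Order)**

*(i) Every set $Y$ with $s\ge0$ elements has order $(s+1)(m+1)$. If $F_0\equiv0$, then $X$ has order $m+1$.*

*(ii) If $\mathcal F$ spans a linear space of finite dimension $k\ge1$ (finite rank), then $X$ has order $k$.*

*(iii) Let $E=\mathbb R^d$ and $X=C\cap(\mathbb Z^q\times\mathbb R^{d-q})$, where $C$ is closed and convex, and compact if $q\ge1$. Let $F_0$ be convex in $x$. Assume that each $F_j$, $j\ge1$, is either convex in $x$ or describes an individual chance constraint,*
$$F_j(x,z)=\alpha_j-1_{\{T_j(z)\le\gamma_j(x)\}},$$
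*with $\alpha_j\in(0,1)$, a Borel function $T_j:\Xi\to\mathbb R$ and a concave function $\gamma_j:\mathbb R^d\to\mathbb R$. Then $X$ has order $(2^{q+1}+1)(m+1)$.*

**Proof.** We build $\varphi_u$ as a sum of terms which depend on separate blocks of $u$. The inequality in (O3) then holds blockwise. There are two kinds of terms.

A term $u\psi$ with $u\in\mathbb R$ and $v$-component $Q\psi$ imposes $Q'\psi=Q\psi$. We say that it *fixes* $\psi$.

For convex $F_j$, let $\ell$ be a tangent of $QF_j$ at $y$. Take the directional derivative $F_j'(y,z;u)$, $u\in\mathbb R^d$, with the slope of $\ell$ as $v$-component. It is sublinear in $u$ and belongs to $\bar{\mathcal S}_2$. The difference quotients with step at most 1 lie between $F_j(y,z)-F_j(y-u,z)$ and $F_j(y+u,z)-F_j(y,z)$. Hence the derivative is integrable and commutes with admissible integrals, and (O1) and (O2) hold. If $F_j(y,\cdot)$ is fixed as well, the two terms together belong to $\bar{\mathcal S}_2$ and impose $Q'F_j\ge\ell$.

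(i), (ii) Fix $F_j(y,\cdot)$ for all $j$ and $y\in Y\cup\{x\}$, or a basis chosen from $\mathcal F$, respectively. In passing from $Q$ to $Q'+\eta Q$ all relevant integrals are then multiplied by $1+\eta$, which proves (O3). If $F_0\equiv0$, we have $\Psi(Q,X)=\Psi(Q,\emptyset)$ for all $Q$.

(iii) Let $Q\ne0$, $x\in\Psi(Q)$ and $\eta>0$, and write $h_j=QF_j$.

Firstly, consider a chance constraint. The set $\{h_j\le0\}$ has the form $\{\gamma_j\ge c\}$ with a quantile $c$ of $T_j$, so it is closed and convex. Put

$$\psi^+=\sup\{F_j(y,\cdot):h_j(y)\le0\},\qquad\psi^-=\inf\{F_j(y,\cdot):h_j(y)>0\},$$

where $\psi^-$ is omitted if its index set is empty. The functions $F_j(y,\cdot)$ are ordered by the real parameter $\gamma_j(y)$. Therefore $\psi^\pm$ are limits of monotone sequences of such functions, they belong to $\bar{\mathcal S}_1$, and $Q\psi^+\le0\le Q\psi^-$.

We fix both functions. Then $Q'F_j(y)\le0$ if $h_j(y)\le0$, and $Q'F_j(y)\ge0$ if $h_j(y)>0$. Thus the constraint defines the same set under $Q'+\eta Q$ as under $Q$. We incorporate this set into $C$ and may assume from now on that all integrands are convex.

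Fix $F_j(x,\cdot)$ for all $j$. Then $x$ is feasible under $Q'+\eta Q$, with objective value $(1+\eta)h_0(x)$. If $q=0$, we impose $Q'F_j\ge\ell_j$ for the tangents of Lemma 1. A feasible point which is better than $x$ would solve (7), so (O3) holds.

Now let $q\ge1$. The reduction to $2^q$ fibers follows the idea of the optimality certificates in [1]. Let $\pi$ be the projection onto the first $q$ coordinates. For each $w$ in the finite set $A=\pi(C)\cap\mathbb Z^q$ consider the compact fiber $C_w=C\cap\pi^{-1}(w)$.

- If $C_w$ contains $Q$-feasible points, let $x_w$ be a best one. Then $h_0(x_w)\ge h_0(x)$. We take the tangents $\ell_{j,w}$ at $x_w$ which Lemma 1 provides for $C_w$.
- Otherwise let $x_w$ minimize $\max_{j\ge1}h_j$ over $C_w$. By (6) we can choose tangents $\ell_{j,w}$ at $x_w$ such that a convex combination of those with $j\ge1$ is positive on $C_w$.

In both cases the convex set

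$$K_w=\{y\in C:\ \ell_{0,w}(y)+\eta h_0(y)<(1+\eta)h_0(x),\ \ \ell_{j,w}(y)+\eta h_j(y)\le0,\ j\ge1\}$$

does not meet $C_w$. Hence the sets $\pi(K_w)$, $w\in A$, have no common integer point.

By Doignon's theorem [8], a finite family of convex sets in $\mathbb R^q$ without a common integer point contains a subfamily of at most $2^q$ sets with the same property. Let $A'\subset A$ index such a subfamily, and impose $Q'F_j\ge\ell_{j,w}$ for all $j$ and $w\in A'$. A point of $X$ which is feasible and better than $x$ under $Q'+\eta Q$ would belong to all $K_w$, $w\in A'$, which is impossible. This proves (O3).

Each convex integrand contributes a function in $\bar{\mathcal S}_{2^{q+1}+1}$, and each chance constraint one in $\bar{\mathcal S}_2$. The asserted order follows. □

## 5 Approximation of the solution set

Let $\mathcal Y$ be a family of comparison sets $Y$ with orders $p(Y)$. By Theorem 3 we can always take all singletons or all finite sets, and in the cases listed there also $X$ itself. We define

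$$\Psi_{n,\varepsilon}:=\{x\in X:\ \Delta(x,Y,P_n)\le\kappa_{n,p(Y),\varepsilon}\ \ \forall Y\in\mathcal Y\}.$$

This set depends only on the sample, the known data $X,F_0,\dots,F_m$, and the choice of $\mathcal Y$ and $\varepsilon$.

**Theorem 4 (Inner and Outer Approximation of the Solution Set)** *Assume that (VC) is satisfied. Then for each admissible $P$ and each $\varepsilon>0$ the relation (1) holds on $\Omega_\varepsilon$, hence with probability at least $1-e^{-\varepsilon^2}$, where*
$$S_{n,\varepsilon}=\{x\in X:\ \Delta(x,Y,P)\le2\kappa_{n,p(Y),\varepsilon}\ \ \forall Y\in\mathcal Y\}.$$
*In particular, if $X$ has order $p$ and $\mathcal Y=\{X\}$, then on $\Omega_\varepsilon$, for all $n$,*
$$\Psi_0\subset\Psi_{n,\varepsilon}\subset\Big\{x\in X:\ \Delta_0(x)\le6\sqrt{(\varepsilon^2+L_{n,p})/n}\Big\}. \tag{8}$$
*If moreover $\Psi_0\neq\emptyset$, the Hausdorff distance between $\Psi_{n,\varepsilon}$ and $\Psi_0$ is at most $R(2\kappa_{n,p,\varepsilon})$.*

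**Proof.** For $x\in\Psi_0$ we have $\Delta(x,Y,P)=0$ for all $Y$. Both inclusions now follow from Theorem 2. □

With $F_0\equiv0$, relation (8) yields confidence sets for the constraint set $\Gamma_0$, for arbitrary constraints satisfying (VC). The next statement connects Theorem 4 with [25].

**Corollary 4.1 (Bounded Integrands)** *Assume that (VC) holds, $|F_j|\le B$ for all $j$, and $\mathcal Y$ contains all singletons, with order $2m+2$. Let $\beta=6B\kappa_{n,2m+2,\varepsilon}$. Then on $\Omega_\varepsilon$ each $x\in\Psi_{n,\varepsilon}$ satisfies*
$$g_0^j(x)\le\beta\ \ \forall j\ge1,\qquad f_0(x)\le\inf\{f_0(y):y\in X,\ g_0^j(y)<-\beta\ \ \forall j\ge1\}+2\beta.$$

**Proof.** For $y\in X$ and $r>2\kappa_{n,2m+2,\varepsilon}$ there is a $Q$ with $x\in\Psi(Q,\{y\})$ and $H(Q,P)\le\min\{r,1\}$. By (3), $|QF_j-PF_j|\le3Br$, hence $g_0^j(x)\le3Br$. If all $g_0^j(y)<-\beta$ and $3Br$ is close enough to $\beta$, then $y\in\Gamma(Q)$, and thus $f_0(x)\le f_0(y)+6Br$. Let $3Br\downarrow\beta$. □

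The growth, continuity and inner-point conditions of [25] turn inequalities of this type into a bound on $\operatorname{dist}(x,\Psi_0)$. When they hold, one recovers the rates obtained there, with $\beta$ in place of the uniform error. The functions in these conditions need not be known.

We turn to lower bounds. A set $C_n\subset X$ computed from $n$ observations is called *valid at level $\alpha$* if the events $\{x\in C_n\}$ are measurable and $Q^n\{x\in C_n\}\ge1-\alpha$ for all admissible probability measures $Q$ and all $x\in\Psi(Q)$. Thus we require only that each solution is covered separately. Procedures which rely on a known growth function are in general not valid in this sense. The following result is Le Cam's two-point argument, cf. [9].

**Theorem 5 (Lower Bound)** *Let $2\le\varepsilon\le\sqrt n$, and let $C_n$ be valid at level $\alpha=e^{-\varepsilon^2}$. Suppose that, under some admissible $P$, a deterministic set $S$ contains $C_n$ with probability at least $1-\alpha$. Then*
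$$S\supset\{x\in X:\ \Delta_0(x)\le\varepsilon/(2\sqrt n)\}. \tag{9}$$

**Proof.** Let $x\in X\setminus S$, and let $Q\ne0$ be admissible with $x\in\Psi(Q)$. Put $\bar Q=Q/Q(\Xi)$ and $a=\int\sqrt{dP\,d\bar Q}$. We have $P^n\{x\in C_n\}\le\alpha$ and $\bar Q^n\{x\notin C_n\}\le\alpha$. The Cauchy–Schwarz inequality on these two events gives $a^n\le2\sqrt\alpha$. Consequently

$$H(Q,P)^2=Q(\Xi)-2a\sqrt{Q(\Xi)}+1\ge1-a^2\ge1-e^{-\varepsilon^2/(2n)}\ge\frac{3\varepsilon^2}{8n}.$$

The final bound also holds for $Q=0$. Hence $\Delta_0(x)>\varepsilon/(2\sqrt n)$. □

The sets in (8) and (9) are level sets of the same function. The levels differ by the factor $12\sqrt{1+L_{n,p}/\varepsilon^2}$, which does not depend on $P$. It is $O(\sqrt{\log n})$ for fixed $\varepsilon$ and less than 17 for $\varepsilon^2\ge L_{n,p}$. In particular, the radius $R(2\kappa_{n,p,\varepsilon})$ cannot be reduced below $R(\varepsilon/(2\sqrt n))$, even by a valid procedure designed for the particular $P$.

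Neither the logarithm nor the assumption on the order can be dropped from (8).

**Theorem 6 (Necessity of the Logarithm and of an Order Condition)**

*(i) Let $X=E=\mathbb R^2$, $m=0$, $\Xi$ the unit circle, and $F_0(x,z)=\max\{\langle x,z\rangle-1,0\}$. For each $n\ge2$ there is a $P$ under which every $C_n$ valid at level $\alpha$ contains a point with $\Delta_0(x)\ge\frac12\sqrt{\log n/n}$, with probability at least $1-\alpha-n^{-1/4}\sqrt{\log n}$.*

*(ii) Let $X=E=\{0,1,2,\dots\}$, $m=0$, $\Xi=\{1,2,\dots\}\times\{-1,1\}$, and $F_0(x,(i,s))=s1_{\{i=x\}}$. For each $n$ and each $C_n$ valid at level $\alpha$ there is a $P$ with $\Delta_0(0)\ge1/2$ and $P^n\{0\in C_n\}\ge0.9-2\alpha$.*

Both integrands are restrictions of semialgebraic functions and satisfy (VC). In (i) the set $X$ has order 3.

**Proof.** (i) Let $M=\lceil2n/\log n\rceil+1\le4n/\log n$. Let $P$ be uniform on distinct points $z_1,\dots,z_M$, and let $Q_i$ be uniform on these points except $z_i$. Choose $\tau>0$ so small that $x_i=(1+\tau)z_i$ satisfies $\langle x_i,z_j\rangle\le1$ for $j\ne i$. Then $x_i\in\Psi(Q_i)$. The optimal value is always 0, so $x_i\in\Psi(Q)$ requires $Q\{z_i\}=0$. Hence $\Delta_0(x_i)^2\ge1/M$.

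The event that $C_n$ contains some $x_i$ has probability at least $1-\alpha$ under $M^{-1}\sum_iQ_i^n$. The density of this mixture with respect to $P^n$ is

$$D=M^{-1}(1-1/M)^{-n}\,\#\{i:\ z_i\text{ is not observed}\}.$$

Because of $1-2/M\le(1-1/M)^2$ we have $\operatorname{Var}D\le M^{-1}(1-1/M)^{-n}\le\sqrt n/M\le n^{-1/2}\log n$. The probabilities under the two measures differ by at most $\sqrt{\operatorname{Var}D}$.

(ii) Let $N=10n^2$ and let $Q_*$ be uniform on $\{1,\dots,N\}\times\{-1,1\}$. Then $0\in\Psi(Q_*)$. For $\tau\in\{-1,1\}^N$ let $Q_\tau$ be uniform on the points $(i,\tau_i)$. The average of the measures $Q_\tau^n$ agrees with $Q_*^n$ on the event that no index is repeated, which has probability at least $19/20$. Hence the average of $Q_\tau^n\{0\notin C_n\}$ is at most $\alpha+1/20$.

At least half of all $\tau$ have $N/2$ or more negative entries. For one of them this probability is at most $2\alpha+1/10$, and we take $P=Q_\tau$. If $0\in\Psi(Q)$, then $Q\{(i,1)\}\ge Q\{(i,-1)\}=:a_i^2$ for all $i$. Each negative entry thus contributes at least $(a_i-N^{-1/2})^2+a_i^2\ge1/(2N)$ to $H(Q,P)^2$, and $\Delta_0(0)^2\ge1/4$ follows. □

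## 6 Examples

Throughout this chapter $\varepsilon\ge2$ is fixed, and assertions on $\Psi_{n,\varepsilon}$ refer to the event $\Omega_\varepsilon$.

Firstly, we consider a joint chance constraint. Let $X=E=\Xi=[0,1]^2$,

$$F_0(x,z)=x_1+x_2,\qquad F_1(x,z)=\tfrac14-1_{\{z_1\le x_1,\ z_2\le x_2\}},$$

and suppose that the unknown $P$ is uniform. The only solution is $x^*=(\frac12,\frac12)$. The point $(\frac12+t,\frac12-t)$ has the optimal objective value and lies within $O(t^2)$ of $\Gamma_0$. Every function $\nu$ in condition (SI4) of [25] therefore satisfies $\nu(t)=O(t^2)$. From an error of order $n^{-1/2}$ in the constraint set, Theorem 9 of [25] obtains at best the radius $n^{-1/4}$.

Condition (VC) holds, and we let $\mathcal Y$ consist of all singletons. Assume that $\Delta(x,\{y\},P)<r<1/12$ for all $y$, and put $s=(x_1+x_2)/2$, $t=|x_1-x_2|/2$. Since $x$ is feasible under a measure within distance $r$ of $P$, (3) gives $s^2-t^2\ge\frac14-3r$.

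For $0\le s'<s$ the point $y=(s',s')$ has a smaller objective value than $x$. Hence there is a $Q$ with $H(Q,P)<r$ and $QF_1(y)>0\ge QF_1(x)$. We apply (3) to $F_1(y,\cdot)$ and to $F_1(x,\cdot)-F_1(y,\cdot)$ and let $s'\uparrow s$. The symmetric difference of the two rectangles then has area at most $2t$, and we obtain

$$s^2\le\tfrac14+3r,\qquad t^2\le r(2\sqrt{2t}+r).$$

It follows that $|s-\frac12|\le6r$ and $t\le3r^{2/3}$. By Theorem 4, $\Psi_{n,\varepsilon}$ contains $x^*$ and has radius $O((\log n/n)^{1/3})$. This is the cube-root behavior familiar from [13].

The exponent is optimal. Let $\chi$ be smooth with support in $[-1,1]$ and $\chi(u)=u$ for $|u|\le\frac12$. For small $\rho>0$ let $Q$ have independent coordinates, the second one uniform and the first one with distribution function

$$G(u)=u\exp\big(\rho^2\chi((u-\tfrac12)/\rho)\big).$$

Its density is $1+O(\rho)$ on a strip of width $2\rho$ and 1 elsewhere, so $H(Q,P)=O(\rho^{3/2})$. The problem $(\mathrm P_Q)$ has a solution $x$. If both coordinates of $x$ were within $\rho/20$ of $\frac12$, the Lagrange condition $G'(x_1)x_2=G(x_1)$ would read $1/x_1+\rho=1/x_2$, whereas $|1/x_1-1/x_2|\le\rho/2$. Thus $R(r)\ge cr^{2/3}$ for some $c>0$ and all small $r$. By Theorem 5 no valid procedure has a radius of smaller order than $n^{-1/3}$.

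Secondly, we consider an estimated equality constraint. Let $X=E=\mathbb R^d$, let $\Xi$ be the closed unit ball, and put

$$F_0(x,z)=\|x\|^2,\qquad F_1(x,z)=-F_2(x,z)=\langle z,x\rangle-1.$$

Assume that $a=\mathbb EZ_1\ne0$. No point satisfies both constraints strictly, so Corollary 4.1 gives no bound on the objective. Theorem 3, however, allows $\mathcal Y=\{X\}$. If $H(Q,P)\le r<1$, then $Q(\Xi)\ge(1-r)^2$, and by (3) the mean $a_Q$ of the normalized measure satisfies $\|a_Q-a\|\le6r/(1-r)^2$. For small $r$ the only solution of $(\mathrm P_Q)$ is $a_Q/\|a_Q\|^2$. Hence $R(r)=O(r)$, and the confidence set has radius $O(\sqrt{\log n/n})$.

Finally, we consider heavy tails. With unbounded integrands a tiny mass may change the solution arbitrarily, cf. [2], and $\Delta_0$ may vanish on all of $X$. A known moment bound can then be included as a constraint. Suppose that

$$|F_0(x,z)-F_0(y,z)|\le T(z)\operatorname{dist}(x,y),\qquad PT^2\le\sigma^2,$$

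with known $T$ and $\sigma$. Let $m=1$ and $F_1(x,z)=T(z)^2-\sigma^2$, so that $\Gamma_0=X$. Assume (VC), and let $\mathcal Y$ consist of all singletons.

If $x\in\Psi(Q,\{y\})$ and $H(Q,P)\le r\le1$, then $y$ is $Q$-feasible and $QT^2\le\sigma^2Q(\Xi)\le4\sigma^2$. By (2),

$$f_0(x)-f_0(y)\le3\sigma r\operatorname{dist}(x,y).$$

Now suppose that $\Psi_0\ne\emptyset$ and $f_0(x)-\min_Xf_0\ge c\operatorname{dist}(x,\Psi_0)^\gamma$ on $X$, with unknown $c>0$ and $\gamma\ge1$. Let $\kappa=\kappa_{n,4,\varepsilon}<\frac12$. For $\gamma>1$ all points of $\Psi_{n,\varepsilon}$ lie within

$$(6\sigma\kappa/c)^{1/(\gamma-1)}=O\big((\log n/n)^{1/(2\gamma-2)}\big)$$

of $\Psi_0$, while a uniform error of order $n^{-1/2}$ leads to $n^{-1/(2\gamma)}$ in [25]. For $\gamma=1$ we have $\Psi_{n,\varepsilon}=\Psi_0$ as soon as $6\sigma\kappa<c$. In both cases the tail function is $e^{-\varepsilon^2}$, although $T$ is only assumed to have a second moment.
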